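# Markov Chain Surveillance on Arbitrary Graphs: The Critical Attack Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot patrols a graph according to a Markov chain. An intruder who knows the chain and sees the robot needs $\tau$ steps to attack a node. We bound the optimal capture probability on every connected undirected graph, assuming unit travel times and a common attack duration. The bounds are governed by a diameter $d$ in which a cycle of length $\ell$ can be crossed at cost $\sqrt\ell$. Up to factors polylogarithmic in the number $n$ of nodes, $d^2$ is the critical attack duration. Below it, every Markov chain, reversible or not, has a capture probability that decays exponentially in $d^2/\tau$. Above it, an efficiently computable chain achieves order $\min\{1,\tau/(nd)\}$, again up to polylogarithmic factors. For shorter attacks, we approximate the optimal exponent within polylogarithmic factors when the robot is given polylogarithmically more time. Directed graphs behave differently: there it is NP-hard to distinguish capture probability $1$ from capture probability at most $\exp(1-n^{1-\epsilon})$.

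**Index Terms.** Robotic surveillance, Stackelberg games, nonreversible Markov chains, hitting times, approximation algorithms.

## I. Introduction

*Problem description and motivation:* Duan, Paccagnan and Bullo [1] analyzed a game in which a surveillance agent commits to a Markov chain on a graph with $n$ nodes. An omniscient intruder then chooses where and when to launch an attack of duration $\tau$. They proved that the capture probability is at most $\tau/n$, studied the complete, star and line graphs, and left arbitrary topologies open.

These examples already show two different behaviors. On complete graphs and stars, the bound $\tau/n$ has the right order. On a line with $\tau$ of order $n$, the capture probability is exponentially small, because a memoryless agent cannot remember its direction of travel. The first question about a general roadmap is therefore which behavior it shows at a given $\tau$.

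The diameter $D$ does not settle this question. A ring can be patrolled in time of order $D$, whereas a line needs about $D^2$. We identify the quantity that does settle it, up to polylogarithmic factors, on every undirected graph.

*Related work:* The intruder model goes back to [2], [3], and [4] surveys Markov chain surveillance. John *et al.* [5] extended [1] to node-dependent durations on complete, complete bipartite and star graphs. Strategies with memory are studied in [6], and lifted chains in [7].

The design of chains with small *mean* hitting times has a separate literature. Every connected graph admits a chain with hitting times $O(n^2)$, and the line admits nothing better [8]. Cycles are used to accelerate walks on series-parallel graphs in [9] and on Hamiltonian graphs in [10]. The largest mean hitting time is always at least $n$, so such bounds do not by themselves give a guarantee for $\tau<n$.

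The closest precedent for our upper bound is the inequality of Carne [11] and Varopoulos [12]. It forces *reversible* chains to have exponentially small capture probability when $\tau$ is well below $D^2$. Mathieu [13] extended it to chains whose stationary flow decomposes into cycles of bounded length. Our bound makes no assumption on the chain and changes the metric instead.

We borrow four ideas. The entropy comparison of an outward and a return trajectory is in the spirit of Peyre [14]. Nested minimum cuts are standard in parametric flow problems [15]. The analysis of our random ordering adapts that of greedy independent sets in [16]. The hardness proof uses the disjoint paths problem and the idea of chaining its instances from [17].

*Contributions:* Let $\mathbb V(\tau)$ be the optimal capture probability, and let $d$ be the necklace diameter defined in Section III. Travel times are unit and all nodes have the same attack duration. Items (i)–(iii) hold on every connected undirected graph.

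(i) We prove that $\mathbb V(\tau)\le\exp\big(1-c\,d^2/(\tau\log^3(8\tau))\big)$ (Theorem 7).

(ii) We construct one chain whose capture probability is at least $\frac12\min\{1,\tau/(Cnd\log^8n)\}$ for all $\tau\ge Cd^2\log^9n$ (Theorem 12). Hence the least duration $\tau^*$ with $\mathbb V(\tau^*)\ge1/n$ satisfies
$$c\,d^2/\log^4n\;\le\;\tau^*\;\le\;C\,d^2\log^9n .$$

(iii) For every $\tau\ge D$, we approximate $1+\log(1/\mathbb V(\tau))$ within a factor $O(\log^5n)$ by a chain that is given $O(\tau\log^2n)$ steps (Theorem 14).

(iv) On digraphs, we show that it is NP-hard to distinguish $\mathbb V(n)=1$ from $\mathbb V(\tau)\le\exp(1-n^{2-\epsilon}/\tau)$ for all $\tau$, for any fixed $\epsilon\in(0,1)$ (Theorem 16).

The constructions run in expected polynomial time. Constants and powers of logarithms are not optimized.

*Paper organization:* Section II collects standard facts, and Section III defines the game and the necklace diameter. Section IV proves the upper bound. Section V constructs the strategies, and Section VI treats digraphs. Two general lemmas on hitting probabilities are proved in the appendices.

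*Notation:* The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown, and $\mathrm{KL}$ is relative entropy. An undirected edge stands for two opposite arcs. Our upper bounds allow self-loops, and our strategies do not use them. A *block* of an undirected graph is a maximal 2-connected subgraph or a bridge.

## II. Preliminaries

### A. Markov chains and circulations

A *circulation* assigns flows $q_{xy}\ge0$ to arcs so that $q(x):=\sum_yq_{xy}=\sum_yq_{yx}$ at every node. Its *mass* is $M=\sum_xq(x)$. If its support is strongly connected, then $p_{xy}=q_{xy}/q(x)$ is an irreducible chain on that support, with stationary distribution $\pi_x=q(x)/M$. Reversing all arcs gives the time-reversed chain, which we mark with a star.

For a function $f$ on the nodes, let $\mathcal Lf(x)=\sum_yq_{xy}(f(x)-f(y))$. Flow conservation gives
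$$\sum_x\mathcal Lf(x)=0,\qquad \mathcal D(f):=\frac12\sum_{x,y}q_{xy}(f(x)-f(y))^2=\sum_xf(x)\mathcal Lf(x).\tag{1}$$

### B. Hitting times of Markov chains

For a chain started at $i$, let $T_{ij}=\min\{t\ge1:X_t=j\}$. Fix a root $r$ and let $\sigma_r=\min\{t\ge0:X_t=r\}$.

For $j\ne r$, the *potential* $g_j(x)$ is the expected number of visits to $j$ before $\sigma_r$, starting from $x$, divided by $q(j)$. It is the unique function with $g_j(r)=0$ and $\mathcal Lg_j=\mathbb 1_{\{j\}}$ away from $r$. Its maximum is $g_j(j)=\mathcal D(g_j)$, and time reversal does not change this number. The occupation and reversal identities [18, Ch. 2] read
$$\mathbb ET_{rj}+\mathbb ET_{jr}=Mg_j(j)=\frac1{\pi_j\,\mathbb P_j^*(\sigma_r<T_{jj})},\qquad \mathbb E_j^*\sigma_r=\sum_xq(x)g_j(x).\tag{2}$$
The first quantity is the *commute time* between $r$ and $j$. If $\{x,y\}$ is a bridge of the support and $X$ is the side containing $x$, then
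$$\mathbb ET_{xy}=\frac1{q_{xy}}\sum_{z\in X}q(z),\qquad \mathbb ET_{xy}+\mathbb ET_{yx}=\frac M{q_{xy}}.\tag{3}$$

## III. Problem formulation

### A. Intruder and surveillance models

The intruder knows the transition matrix $P$. It waits until the agent is at a node $i$ of its choice and then attacks a node $j$. It is captured exactly when $T_{ij}\le\tau$. This leads to the problem posed in [1].

**Problem 1.** Let $\mathcal G=(V,\mathcal E)$ be a strongly connected digraph with $n\ge3$ nodes, and let $\tau$ be a positive integer. Among stochastic matrices $P$ supported on $\mathcal E$, maximize
$$\mathbb V_P(\tau)=\min_{i,j\in V}\mathbb P(T_{ij}\le\tau).$$

The maximum $\mathbb V(\tau)$ is the value of the game. Until Section VI, $\mathcal G$ is undirected and connected, with diameter $D$.

### B. Necklaces

A *loop* $O$ is a cycle with at least three nodes or a single edge between two distinct nodes. Let $|O|$ be its number of nodes, which is also the time needed to go around it.

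A *necklace* from $u$ to $v$ consists of loops $O_1,\dots,O_m$ and distinct nodes $u=z_0,\dots,z_m=v$. We require that $z_{i-1},z_i\in O_i$, that $O_i\cap O_{i+1}=\{z_i\}$, and that nonconsecutive loops be disjoint. Its *length* is $\sum_i|O_i|$, which is at most $2n$. Its *cost* is $\sum_i\sqrt{|O_i|}$.

Let $d_\ell(u,v)$ be the least cost of a necklace from $u$ to $v$ of length at most $\ell$, with value $\infty$ if there is none. Put
$$d_\ell=\max_{u\ne v}d_\ell(u,v),\qquad d=d_\infty .$$
We call $d$ the *necklace diameter*. A path is a necklace of edges, and the length of a necklace is at most its squared cost. It follows that $d_\ell$ is finite exactly when $\ell\ge2D$, and that
$$2D\le d^2\le2D^2,\qquad d_\ell\ge d,\qquad d_\ell=d\ \text{ for }\ell\ge d^2 .$$

**Lemma 1 (Extraction of a necklace).** *Consider subgraphs with $n_1,\dots,n_m$ nodes, each of which is 2-connected or a single edge. If their union contains a path from $u$ to $v\ne u$, then it contains a necklace from $u$ to $v$ of length at most $\sum n_i$ and cost at most $\sum\sqrt{n_i}$.*

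*Proof.* Each given subgraph lies in one block of the union, and each block is a union of given subgraphs. In every block used by the path, take a loop through the nodes where the path enters and leaves it. These loops form a necklace. The bounds follow because the square root is subadditive. ∎

**Remark 2 (Computation).** A shortest loop through two given nodes is found by minimum cost flow [19]. Dynamic programming over the total length, followed by Lemma 1, then finds the necklaces that define $d_\ell$ in polynomial time. Rounding square roots affects only the constants below.

**Remark 3 (Examples).** Trees have $d^2=2D^2$. Square grids have $d^2=2D$, since any two nodes lie on the boundary of a rectangle. A row of $m$ rings of even length $\ell$, glued at antipodal nodes, has $D=m\ell/2$ and $d^2=m^2\ell$. Thus every order of growth between $D$ and $D^2$ occurs.

## IV. Upper bound on the value of the game

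In this section we show that a chain which can travel quickly both ways between two nodes yields a cheap necklace between them. Fix a chain $P$, a duration $\tau$ and nodes $u\ne v$ for which
$$W:=-\log\big(\mathbb P(T_{uv}\le\tau)\,\mathbb P(T_{vu}\le\tau)\big)<\infty .$$

### A. Flows of successful trajectories

Let $\mu_{xy}$ be the expected number of steps $x\to y$ up to time $T_{uv}$, conditioned on $T_{uv}\le\tau$. Define $\nu_{xy}$ in the same way for the trip from $v$ to $u$. Then $\mu$ and $\nu$ are unit flows in opposite directions, so $q=\mu+\nu$ is a circulation of mass $M\le2\tau$.

Write $\mu(x)$ and $\nu(x)$ for the outflows at $x$. With the convention $0/0=0$, put
$$\rho_{xy}=\frac{\mu_{xy}}{q_{xy}},\qquad\rho_x=\frac{\mu(x)}{q(x)},\qquad \eta(x)=\sum_y\Big(q_{xy}(\rho_{xy}-\rho_x)^2+q_{yx}(\rho_{yx}-\rho_x)^2\Big).$$
Thus $\rho\in[0,1]$ is the share of the traffic that is bound for $v$. The *dissipation* $\eta(x)$ measures how much the two kinds of traffic merge or separate at $x$.

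**Lemma 4 (Total dissipation).** *We have $\sum_x\eta(x)\le W+2$.*

*Proof.* The conditioned trajectory from $u$ to $v$ has relative entropy $-\log\mathbb P(T_{uv}\le\tau)$ with respect to the unconditioned one. Expand this entropy by the chain rule, and use convexity to merge the terms with the same current node. Doing this for both trips gives
$$W\ge\sum_{x,y}\Big(\mu_{xy}\log\frac{\mu_{xy}}{\mu(x)p_{xy}}+\nu_{xy}\log\frac{\nu_{xy}}{\nu(x)p_{xy}}\Big).$$
Over stochastic matrices, the right side is smallest at $p_{xy}=q_{xy}/q(x)$. There it equals $\sum q_{xy}\mathrm{KL}(\mathrm{Ber}(\rho_{xy})\,\|\,\mathrm{Ber}(\rho_x))$. Pinsker's inequality yields $\sum q_{xy}(\rho_{xy}-\rho_x)^2\le W/2$.

Since $q$ is a circulation and $\mu$ is a unit flow, expanding the squares gives
$$\sum_{x,y}q_{xy}(\rho_{xy}-\rho_y)^2-\sum_{x,y}q_{xy}(\rho_{xy}-\rho_x)^2=2(\rho_u-\rho_v)\le2 .$$
The two sums on the left add up to $\sum_x\eta(x)$. ∎

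### B. Cuts along a shortest path

Let $\gamma=(x_0,\dots,x_m)$ be a shortest path from $u$ to $v$. A *position* is a number $s\in\{0,\frac12,1,\dots,m\}$. Integers represent nodes of $\gamma$, and half-integers represent its edges. For disjoint sets $X,Y$, let $q[X,Y]$ be the total flow between them in both directions. The *width* at position $s$ is
$$w_s=\min_{A\subseteq V\setminus\gamma}\;q\big[A\cup\gamma_{<s},\ \bar A\cup\gamma_{>s}\big],\tag{4}$$
where $\bar A=(V\setminus\gamma)\setminus A$, $\gamma_{<s}=\{x_i:i<s\}$ and $\gamma_{>s}=\{x_i:i>s\}$. At an integer position, $x_s$ belongs to neither side. Hence $w_0=w_m=0$ and $w_i\le w_{i\pm1/2}$ for integers $i$. At half-integers, $w_s\ge1$.

The minimizers $A_s$ can be chosen to increase with $s$. Indeed, up to a constant, the objective in (4) is
$$\Lambda_s(A)=q[A,\bar A]+\sum_{z\in A}\big(q[z,\gamma_{>s}]-q[z,\gamma_{<s}]\big).$$
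The first term is submodular, and each summand is nonincreasing in $s$. For $s<s'$ we therefore have
$$\Lambda_s(A\cap A')+\Lambda_{s'}(A\cup A')\le\Lambda_s(A)+\Lambda_{s'}(A').$$
So the union of a minimizer at $s$ and a minimizer at $s'$ is a minimizer at $s'$. Fix increasing minimizers, and write $L_s$ and $R_s$ for the two sides in (4).

For $t>0$, a *$t$-run* is a subpath $(x_a,\dots,x_b)$ with $a<b$, with $w_a,w_b<t$, and with $w_s\ge t$ for $a<s<b$. Every edge of width at least $t$ lies in exactly one $t$-run. Any two runs, whatever their thresholds, are nested or edge-disjoint.

The *slab* of the run is $V\setminus(L_a\cup R_b)$. The dissipation of the run is the sum of $\eta$ over its slab. In a family of edge-disjoint runs, each node belongs to at most two slabs.

**Lemma 5 (Wide runs lie in small blocks).** *For every $t>0$, there is a subgraph $\mathcal H_t$ of $\mathcal G$ with at most $5M/t$ edges such that each $t$-run lies in one block of $\mathcal H_t$.*

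*Proof.* Let $Y$ be the set of integer positions of width at least $t$. A *bypass* is a path from $x_a$ to $x_b$, with $b\ge a+2$, that has no other node on $\gamma$. It *spans* the integers strictly between $a$ and $b$. Call weights $y_i\ge0$ supported on $Y$ *feasible* if the weight spanned by each bypass is at most its number of edges.

We claim that feasible weights satisfy $\sum y_i\le M/t$. Put $\xi_i=\sum_{i'<i}y_{i'}$, and assign the interval $[\xi_i,\xi_{i+1}]$ to $x_i$. To a node $z\notin\gamma$, assign the point
$$f(z)=\min_a\big(\xi_{a+1}+\mathrm{dist}'(x_a,z)\big),$$
where $\mathrm{dist}'$ uses only paths that do not return to $\gamma$.

The sets assigned to adjacent nodes are at distance at most $1$. This is clear for two nodes off $\gamma$. It holds for two nodes on $\gamma$ because $\gamma$ has no chords. If $z\notin\gamma$ is adjacent to $x_b$, then $f(z)\le\xi_{b+1}+1$ by definition, and $f(z)\ge\xi_b-1$ by feasibility.

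For $\theta\in(\xi_i,\xi_{i+1})$, the set $A=\{z:f(z)<\theta\}$ is a competitor in (4) at position $i$, so its cut carries flow at least $t$. Each edge is cut for a set of $\theta$ of measure at most $1$. Integration over $\theta$ gives $t\sum y_i\le M$, as claimed.

Now take feasible weights with the largest sum. Every $i\in Y$ is spanned by a bypass whose constraint is tight. A minimal family of tight bypasses that spans $Y$ spans no integer more than twice, so it has at most $2M/t$ edges in total. Closing each bypass into a cycle along the shortest path $\gamma$ at most doubles this number.

Let $\mathcal H_t$ consist of these cycles and the edges of $\gamma$ of width at least $t$. There are at most $M/t$ edges of the latter kind, because the balls centered at $u$ give edge-disjoint competitors in (4). All edges of a $t$-run belong to $\mathcal H_t$, and any two consecutive ones lie on a common cycle of $\mathcal H_t$. ∎

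Put $t_j=2^{j-1}$ for $j\ge0$, and $k=\log_2(8\tau)$. Widths are at most $2\tau$, so $t_j$-runs exist for at most $k$ values of $j$. Call a $t_j$-run *heavy* if its dissipation is at least $1/(72k^2t_j)$.

**Lemma 6 (Heavy runs cover the path).** *Every edge of $\gamma$ lies in a heavy $t_j$-run for some $j$.*

*Proof.* Let $s$ be the position of the edge, and choose $J\ge0$ with $t_J\le w_s<t_{J+1}$. For $0\le j\le J$, let $a_j$ be the left end of the $t_j$-run containing the edge, and let $E_j$ be the dissipation of that run. Set $a_{J+1}=s$.

The sets $U_j=V\setminus R_{a_j}$ increase with $j$, contain $u$ and avoid $v$. For a function $\psi$, define
$$\Phi_j(\psi)=\sum_{x\in U_j,\;y\notin U_j}\big(q_{xy}\psi(\rho_{xy})-q_{yx}\psi(\rho_{yx})\big).$$
This vanishes for constant $\psi$, and it equals $1$ when $\psi$ is the identity.

For $j\le J$, write $x=x_{a_j}$ and $\theta_j=\rho_x$, and let
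$$\beta_j=\sum_{y\notin U_j}\big(q_{xy}(\rho_{xy}-\theta_j)-q_{yx}(\rho_{yx}-\theta_j)\big).$$
This is the part of the unit current that crosses the cut at the node $x$. The other arcs of the cut carry total flow $w_{a_j}<t_j$. In particular, $\beta_0\ge1-t_0=1/2$. Set $\beta_{J+1}=0$.

Fix $j\le J$ and $\delta>0$, and take $\psi$ with
$$\psi'(\theta)=\max\{0,\,1-|\theta-\theta_j|/\delta\}.$$
Then $\psi$ has oscillation $\delta$, and $\psi'$ is $(1/\delta)$-Lipschitz. Subtract the constant $\psi(\theta_j)$, and apply Taylor's formula on the arcs at $x_{a_j}$. This gives
$$\beta_j\le\Phi_j(\psi)+\frac{E_j}{2\delta}+\delta t_j .$$
The same argument at the next cut, together with $0\le\psi'\le1$, gives
$$\Phi_{j+1}(\psi)\le\max\{\beta_{j+1},0\}+\frac{E_j}{2\delta}+2\delta t_j .$$
Here $x_{a_{j+1}}$ lies in the slab of the $t_j$-run if $j<J$. If $j=J$, the entire cut carries flow less than $2t_j$.

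Both $q$ and $\mu$ are conserved at every node $z\in U_{j+1}\setminus U_j$. Expand the net outflow of $q\,\psi(\rho)$ at $z$ around $\rho_z$. The terms of order zero and one cancel, and the remainder is at most $\eta(z)/(2\delta)$ in absolute value. These nodes lie in the same slab, so $|\Phi_{j+1}(\psi)-\Phi_j(\psi)|\le E_j/(2\delta)$.

Combining the three estimates and optimizing over $\delta$, we obtain
$$\max\{\beta_j,0\}\le\max\{\beta_{j+1},0\}+3\sqrt{2E_jt_j}.$$
Summation gives $\sum_{j=0}^J\sqrt{E_jt_j}\ge1/(6\sqrt2)$. The sum has at most $k$ terms, so one of them has $E_jt_j\ge1/(72k^2)$. ∎

### C. The upper bound

**Theorem 7 (Two-way hitting bound).** *For every Markov chain on a connected undirected graph, all nodes $u\ne v$ and all integers $\tau\ge1$,*
$$\mathbb P(T_{uv}\le\tau)\,\mathbb P(T_{vu}\le\tau)\le\exp\Big(2-\frac{d_{80\tau}(u,v)^2}{2880\,\tau\log_2^3(8\tau)}\Big).\tag{5}$$
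*Consequently,*
$$\mathbb V(\tau)\le\exp\Big(1-\frac{d_{80\tau}^2}{5760\,\tau\log_2^3(8\tau)}\Big),\tag{6}$$
*and the same holds with $d$ in place of $d_{80\tau}$.*

*Proof.* We may assume $W<\infty$. By Lemma 6, the inclusion-maximal heavy runs partition the edges of $\gamma$. Assign to each of them one index $j$ for which it is a heavy $t_j$-run, and let $N_j$ runs receive index $j$. Lemma 4 gives
$$\sum_jN_j/t_j\le72k^2\cdot2(W+2).$$

For each $j$, select the blocks of $\mathcal H_{t_j}$ that contain the runs with index $j$. There are at most $N_j$ of them, and their node counts add up to at most $10M/t_j$. The selected blocks cover $\gamma$.

Lemma 1 now gives a necklace from $u$ to $v$ of length at most $\sum_j10M/t_j\le80\tau$. By Cauchy–Schwarz, its squared cost is at most
$$\Big(\sum_j\sqrt{10MN_j/t_j}\Big)^2\le10Mk\sum_jN_j/t_j\le2880\,\tau k^3(W+2).$$
This proves (5). Its left side is at least $\mathbb V_P(\tau)^2$, which gives (6). ∎

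## V. Surveillance strategies on arbitrary undirected graphs

One pair of nodes can be served by circulating along the loops of a necklace. The difficulty is that the necklaces of different pairs cross, and a memoryless agent loses its route at each crossing. In this section we trim the necklaces into disjoint pieces that form a shallow hierarchy. We then build two strategies on that hierarchy.

### A. A shallow decomposition

Fix a root $r$ and a set $Z\subseteq V\setminus\{r\}$ of *targets*. For each $v\in Z$, fix a necklace from $v$ to $r$ and orient its loops. An edge is oriented as a directed cycle of length two.

Let $S\ni r$ be a set of nodes, and let $v\in Z\setminus S$. Let $O_a$ be the first loop of the necklace of $v$ that meets $S$. The *piece* $K(v,S)$ consists of the nodes of $O_1,\dots,O_{a-1}$ and of the component of $O_a-S$ that contains $z_{a-1}$.

This component is a directed path. Extending it along $O_a$ by one arc at each end gives the *ear* of the piece. The two ends of the ear lie in $S$ and may coincide. We call $O_1,\dots,O_{a-1}$ the loops of the piece, and $z_1,\dots,z_{a-1}$ its *junctions*. For $v\in S$, set $K(v,S)=\emptyset$. Pieces shrink as $S$ grows:
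$$S\subseteq S'\implies K(v,S')\subseteq K(v,S).\tag{7}$$

Given an ordering $v_1,\dots,v_N$ of $Z$, put $S_0=\{r\}$ and $S_t=S_{t-1}\cup K(v_t,S_{t-1})$. The nonempty pieces so created are disjoint and cover $Z$. A *parent* of a piece is an earlier piece that contains an end of its ear. The *depth* is the largest number of pieces in a sequence in which each piece is followed by one of its parents.

**Lemma 8 (Random orders are shallow).** *For a uniformly random ordering, the depth is at most $C\log^2n$ with probability at least $1/2$.*

*Proof.* A piece is determined by its target, the index $a$ and the two ends of its path. So there are at most $4n^3$ possible nonempty pieces.

Fix one of them, $X$, and a time $t\ge1$. Put $\Delta_t=6N\log(2n)/t$. Say that $X$ is *crowded at $t'$* if $X\cap S_{t'}=\emptyset$ and more than $\Delta_t$ targets $v$ have $K(v,S_{t'})\cap X\ne\emptyset$. By (7), being crowded at $t$ implies being crowded at all earlier times.

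If $X$ is crowded at $t'$, the next piece meets $X$ with conditional probability at least $\Delta_t/N$. Hence $X$ is crowded at $t$ with probability at most $\exp(-t\Delta_t/N)=(2n)^{-6}$. By a union bound, the following holds with probability at least $3/4$: for every $t\ge1$, the intersection graph $\mathcal I_t$ of the sets $K(v,S_t)$, $v\in Z\setminus S_t$, has maximum degree at most $\Delta_t$.

Suppose that the pieces of $v$ and $v'$ are created during the steps in $(t,2t]$, and that the second is a parent of the first. The corresponding end of the ear of $v$ lies in both $K(v,S_t)$ and $K(v',S_t)$. So $v$ and $v'$ are adjacent in $\mathcal I_t$.

Condition on the first $t$ steps, and suppose that $\mathcal I_t$ obeys the degree bound. It has at most $n\Delta_t^b$ paths with $b$ vertices. The targets on a given path appear during $(t,2t]$ in the prescribed order with probability at most $(2t/N)^b/b!$. For $b=\lceil100\log(2n)\rceil$, the probability that some path does so is at most
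$$n\,(12\log(2n))^b/b!\le n3^{-b}.$$
Sum this over $t=1,2,4,\dots$ with $t<N$. With probability at least $1/2$, every sequence of parents has fewer than $b$ pieces in each interval $(t,2t]$. The depth is then at most $1+b(1+\log_2n)$. ∎

The depth can be checked, so a suitable ordering is found in expected polynomial time. From now on, $h=O(\log^2n)$ is a positive integer that bounds the depth.

### B. A strategy for short attacks

The following lemma is proved in Appendix A.

**Lemma 9 (Following a path).** *Consider the chain of a circulation $q$ with mass $M$ and strongly connected support. Let $\gamma$ be a simple directed path in the support from $x$ to $y\ne x$, with $|\gamma|$ arcs. Let $\lambda$ be the sum of $1/q_e$ over those arcs $e$ of $\gamma$ whose tail has more than one outgoing arc in the support. Then*
$$\mathbb P\big(T_{xy}\le2(M+|\gamma|)\big)\ge\tfrac14\exp(-2\lambda).$$

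**Theorem 10 (Strategy below the critical duration).** *Let $\mathcal G$ be connected and undirected, and let $2D\le\ell\le d^2$. In expected polynomial time one can construct a chain $P$ such that, for all $\tau\ge C\ell\log^2n$,*
$$\mathbb V_P(\tau)\ge\exp\Big(-C\log^2n\,\Big(\frac{d_\ell^2}{\ell}+\log n\Big)\Big).$$

*Proof.* Apply Lemma 8 with $Z=V\setminus\{r\}$, using necklaces of length at most $\ell$ and cost at most $d_\ell$.

For each piece, form an auxiliary circulation. Merge the two ends of the ear into one state $o$ and put flow $1$ on the ear. Put flow $1+\ell/(d_\ell\sqrt{|O_i|})$ on each loop $O_i$ of the piece.

This circulation has mass at most $2\ell$ and at most $\ell$ arcs. Only junctions have more than one outgoing arc. Each loop contains at most two junctions, and the ear at most one. Hence every simple path has $\lambda\le1+2d_\ell^2/\ell$. By Lemma 9, any state is reached from any other within $6\ell$ steps with probability at least
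$$\omega=\tfrac14\exp(-2-4d_\ell^2/\ell).$$
Decompose a trajectory from $o$ at its last visit to $o$. This shows that any given node of the piece is reached from $o$ within $6\ell$ steps, without returning to $o$, with probability at least $\omega/(6\ell)$.

Define $P$ as follows. At a node of a piece, follow the auxiliary chain with probability $1-1/(12\ell)$, reading a move to $o$ as the last arc of the ear. Otherwise move to a uniformly random neighbor. At $r$, always move to a uniformly random neighbor.

Note that $(1-1/(12\ell))^{6\ell}\ge1/2$. So from any node of a piece, the agent reaches the final end of the ear within $6\ell$ steps with probability at least $\omega/2$. From the initial end of the ear, it reaches any given node of the piece within $6\ell$ steps with probability at least $\omega/(144\ell^2n)$.

At most $h$ stages of the first kind lead from any node to $r$. At most $h$ stages of the second kind lead from $r$ to any node. Allowing one initial step to cover return times, we get
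$$\mathbb V_P(\tau)\ge\big(\omega/(144\ell^2n)\big)^{2h}\quad\text{for }\tau\ge12h\ell+1.$$
Since $\ell\le2n^2$, the theorem follows. ∎

### C. A strategy above the critical duration

The preceding chain loses a polynomial factor at each level of the hierarchy. We avoid this loss by balancing the flows between pieces. The following lemma is proved in Appendix B.

**Lemma 11 (Capture through a root).** *Let $P$ be irreducible and $\Theta\ge1$. Suppose that $\mathbb E_x\sigma_r\le\Theta$ and $\mathbb E_x^*\sigma_r\le\Theta$ for all $x$, and that the commute time between $r$ and any other node is at most $H$. Then $\mathbb V_P(\tau)\ge\frac12\min\{1,\tau/(20H)\}$ for all $\tau\ge10\Theta$.*

**Theorem 12 (Strategy above the critical duration).** *On every connected undirected graph, one can construct in expected polynomial time a chain $P$ such that, for all $\tau\ge Cd^2\log^9n$,*
$$\mathbb V_P(\tau)\ge\frac12\min\Big\{1,\frac{\tau}{C\,nd\log^8n}\Big\}.$$

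*Proof.* We first construct a circulation and bound its mass. We then bound the oscillation of functions on a piece, and use this to verify the hypotheses of Lemma 11.

*Construction:* Put $k=\lceil d\rceil$. Group the nodes by their distance from $r$ modulo $k$, and let $Z$ be a smallest of the $k$ classes, with $r$ removed. Then $|Z|\le n/k$, and every node is within distance $k$ of $Z\cup\{r\}$. Apply Lemma 8 with necklaces of cost at most $d$, and let $S$ consist of $r$ and all the pieces.

Attach the other nodes to $S$ by a shortest-path forest, whose depth is at most $k$. Let $n_x$ be the number of nodes in the tree rooted at $x\in S$. For a piece $K$, set
$$b_K=1+\frac1k\sum_{x\in K}n_x,\qquad\text{so that}\quad\sum_Kb_K\le2n/k .$$

We assign flows to the pieces from the last to the first. The *ports* of $K$ are the end arcs of later ears that start or finish in $K$. Their flows are known when $K$ is reached. Let $B_K$ be $b_K$ plus the total flow on the ports of $K$.

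Treat the loops of $K$ in order, and then its ear. On $O_i$, require flow conservation at every node except $z_i$, and pass the imbalance at $z_i$ to the next loop or to the ear. On the ear, require conservation at every interior node.

In each case the flows are determined up to an additive constant. Each jump between consecutive arcs is a sum of net port flows, and each port contributes to at most one jump. So the absolute values of the jumps add up to at most $B_K$. Choose the constants as follows:

- On $O_i$, the smallest flow is $B_Kd/\sqrt{|O_i|}$. This is at least $B_K$, so the largest flow is at most twice as much.
- On the ear, the two end arcs carry $(1+2/h)B_K$ in total. This total is at most twice the smallest flow plus $B_K$. Hence all flows on the ear lie in $[B_K/h,\,3B_K]$.

Flow is now conserved on $S\setminus\{r\}$, and therefore also at $r$. Call this circulation the *backbone*. Finally, a forest edge with $n_e$ nodes below it receives flow $k+n_e$ in each direction. Let $P$ be the chain of the resulting circulation. It is irreducible on $V$.

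*Mass:* Let $\Pi_{KK'}$ be the fraction of the end flow of $K$ that is carried by ports of $K'$. The matrix $\Pi$ is substochastic, and
$$\Pi^h=0,\qquad B^\top=b^\top+(1+2/h)\,B^\top\Pi .\tag{8}$$
It follows that $\sum_KB_K\le h(1+2/h)^h\sum_Kb_K\le Chn/k$.

The backbone arcs with tails in $K$ carry at most $2d^2B_K+3d^2B_K+B_K$. The tree at $x$ adds mass at most $4kn_x$. Since $k\le2d$, the mass $m_K$ of $K$ together with its trees, and the total mass $M$, satisfy
$$m_K\le22\,d^2B_K,\qquad M\le Chnd .\tag{9}$$

*Oscillation on a piece:* In this part and the next, $\mathcal L$ and $\mathcal D$ refer to the backbone. Let $f$ be a function on $S$, and let $\nabla_ef$ be its difference along an arc $e$. Define three quantities for each piece $K$:

- $\mathrm{osc}_K$ is the oscillation of $f$ on $K$ and the two ends of its ear.
- $\mathcal D_K$ is the sum of $q_e(\nabla_ef)^2$ over the loops, ear and ports of $K$.
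- $\chi_K=\sum_{x\in K}|\mathcal Lf(x)|$.

Each arc is counted in at most two of the $\mathcal D_K$, so $\sum_K\mathcal D_K\le4\mathcal D(f)$.

We bound $\mathrm{osc}_K$ by the sum of $|\nabla_ef|$ over the loops and the ear. First consider the arcs whose tail is a junction or lies outside $K$. There are at most two on each loop and two on the ear, so their reciprocal flows add up to at most $4h/B_K$. By Cauchy–Schwarz, they contribute at most $\sqrt{4h\mathcal D_K/B_K}$.

For any other arc $e$, with tail $x$, all remaining backbone arcs out of $x$ are ports. Therefore
$$q_e|\nabla_ef|\le|\mathcal Lf(x)|+\sum_{\text{ports }e'\text{ leaving }x}q_{e'}|\nabla_{e'}f| .$$
Since $q_e\ge B_K/h$, these arcs contribute at most $(h/B_K)(\chi_K+\sqrt{B_K\mathcal D_K})$. Altogether,
$$\mathrm{osc}_K\le3h\sqrt{\mathcal D_K/B_K}+h\chi_K/B_K .\tag{10}$$

*Hitting times on the backbone:* Let $g=g_j$ be the backbone potential of a node $j\in S\setminus\{r\}$, and put $R=g(j)=\mathcal D(g)$. Extended by constants on the trees, $g$ is also the potential for $P$.

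Sum (10) along a sequence of at most $h$ pieces leading from $j$ to $r$. Since $B_K\ge1$, we get $R\le3h\sqrt{4hR}+h$. Hence
$$R\le38h^3.\tag{11}$$

For $t>0$, take $f=\min\{g,t\}$. Then $\mathcal Lf\ge0$ away from $r$. By (1),
$$\sum_K\chi_K=\sum_yq_{ry}f(y)\le\sum_yq_{ry}g(y)=1,\qquad \mathcal D(f)\le t .$$
For nonnegative $\alpha,\beta$, the inequalities $0\le\zeta\le t$ and $\zeta\le\alpha+\beta$ imply $\zeta^2\le\alpha^2+2t\beta$. Applying this to (10) gives
$$\sum_KB_K\,\mathrm{osc}_K^2\le36h^2t+2ht\le38h^2t .$$

Let $F_K=\max_Kf$. Since $f(r)=0$, we have $F\le\mathrm{osc}+\Pi F$, and so $F\le\sum_{i<h}\Pi^i\,\mathrm{osc}$. By (8) and Jensen's inequality, $\Pi$ is a contraction in the Euclidean norm weighted by $B$. Thus $\sum_KB_KF_K^2\le38h^4t$, which implies
$$\sum_{K:\ \max_Kg\ge t}B_K\le38h^4/t .$$
Integrate over $0<t\le R$, using the trivial bound $\sum_KB_K$ for $t<1/\sum_KB_K$. This gives $\sum_KB_K\max_Kg\le Ch^4\log n$. By (2) and (9),
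$$\mathbb E_j^*\sigma_r\le\sum_Km_K\max_Kg\le Cd^2h^4\log n .$$
The argument applies without change after all arcs are reversed. So $\mathbb E_j\sigma_r$ obeys the same bound.

*The remaining nodes:* By (3), crossing a forest edge toward $S$ takes mean time at most $4kn_e/(k+n_e)\le4k$, for $P$ and for its reversal. The commute time across the edge is at most $M/k$. Each node is at most $k$ forest edges from $S$.

By (2), (9) and (11), the hypotheses of Lemma 11 therefore hold with $\Theta=Cd^2h^4\log n$ and $H=M(38h^3+1)\le Ch^4nd$. Substituting $h=O(\log^2n)$ completes the proof. ∎

**Remark 13 (The factor $d$ is necessary).** Join $N\ge2$ paths with $\ell$ edges at a common center, so that $n=N\ell+1$ and $d=2\sqrt2\,\ell$. For an irreducible chain, normalize the stationary circulation to mass $1$. Some leg has $\sum_eq_e\le1/N$. By (3), the commute time between the center and the tip of that leg is at least $N\ell^2$. Every mean hitting time is at most $\tau/\mathbb V_P(\tau)$, so $\mathbb V(\tau)\le C\tau/(nd)$. Thus, as a bound in $n$, $d$ and $\tau$, Theorem 12 is optimal up to logarithms.

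### D. The critical attack duration

**Theorem 14 (Critical duration and approximation).** *Let $\mathcal G$ be connected and undirected.*

*(i) The least duration $\tau^*$ with $\mathbb V(\tau^*)\ge1/n$ satisfies*
$$c\,d^2/\log^4n\le\tau^*\le Cd^2\log^9n .$$

*(ii) Given $\tau\ge D$, one can construct in expected polynomial time a chain $P$ such that, for all $\tau'\ge C\tau\log^2n$,*
$$\log\frac1{\mathbb V_P(\tau')}\le C\log^5n\,\Big(1+\log\frac1{\mathbb V(\tau)}\Big).$$

*Proof.* The upper bound in (i) follows from Theorem 12. For the lower bound we may assume $\tau^*\le d^2\le2n^2$. Then (6) gives $d^2\le C\tau^*\log^3n\,(1+\log n)$.

For (ii), apply Theorem 10 with $\ell=\min\{80\tau,d^2\}$. If $\ell=d^2$, then $d_\ell^2/\ell=1$. Otherwise $\tau\le n^2$, and (6) gives $d_\ell^2/\ell\le C\log^3n\,(1+\log(1/\mathbb V(\tau)))$. ∎

The same proof gives (i) with $1/n$ replaced by $n^{-a}$ for any fixed $a\ge1$, with $c$ depending on $a$.

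**Remark 15 (When memory matters).** Let $\tau\ge4D$. Cut a closed walk through all nodes into $O(1+n/\tau)$ segments of at most $\tau/4$ steps. An agent with memory can repeatedly draw a uniformly random segment, travel to it and sweep it. Every attack contains a complete round drawn after the attack began. The capture probability is therefore at least $c\min\{1,\tau/n\}$. Up to logarithmic factors at the upper end, $4D\le\tau\ll d^2$ is thus the range of durations $\tau\ge 4D$ in which memory gives a superpolynomial gain.

## VI. Hardness of approximation in digraphs

In this section we show that the restriction to undirected graphs is essential. We use a result of Björklund, Husfeldt and Khanna [17]. Given a digraph with four distinct nodes $s_1,t_1,s_2,t_2$, it is NP-hard to distinguish the following two cases.

- *Yes:* there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ that together contain all nodes.
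- *No:* there are no node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

**Theorem 16 (Inapproximability in digraphs).** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish strongly connected digraphs with $\mathbb V(n)=1$ from those with $\mathbb V(\tau)\le\exp(1-n^{2-\epsilon}/\tau)$ for all $\tau\ge1$.*

*Proof.* We chain copies of the given instance and show that, in the No case, the agent behaves like a chain on an undirected graph with many cut nodes.

*Construction:* Take $m$ copies, where $m$ exceeds both the $\lceil4/\epsilon\rceil$-th power of the number of nodes of the instance and a large constant depending on $\epsilon$. Then $m\ge n^{1-\epsilon/4}$.

For $1\le i<m$, add two arcs, called *links*. The link $f_i$ goes from $t_1$ in copy $i$ to $s_1$ in copy $i+1$. The link $b_i$ goes from $t_2$ in copy $i+1$ to $s_2$ in copy $i$. Also add the arc $t_2\to s_1$ in copy $1$ and the arc $t_1\to s_2$ in copy $m$.

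In the Yes case, the digraph has a Hamiltonian cycle, so $\mathbb V(n)=1$. If the digraph is not strongly connected, we are in the No case. We then output an $n$-node line instead, which satisfies the required bound by Theorem 7. It remains to treat the No case with an irreducible chain $P$, since reducible chains have value $0$.

*No copy preserves the direction of travel:* Let $1<i<m$. For a node $x$ of copy $i$, let $\varphi(x)$ be the probability, starting from $x$, that the next link used is $f_i$ rather than $b_{i-1}$. Put $\alpha_i=\varphi(s_1)$ and $\beta_i=1-\varphi(s_2)$. We claim that $\alpha_i+\beta_i\le1$.

Suppose instead that $\varphi(s_1)>\varphi(s_2)$. Along the trajectory, $\varphi$ is a bounded martingale that ends at $1$ or $0$ when the agent leaves the copy. By optional stopping, it has positive probability of never falling below its initial value. So there is a path from $s_1$ to $t_1$ within $\{\varphi\ge\varphi(s_1)\}$. Similarly, there is a path from $s_2$ to $t_2$ within $\{\varphi\le\varphi(s_2)\}$. These paths are disjoint, which contradicts the No case.

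*Reduction to an undirected graph:* The sequence of links used by the agent is a Markov chain. We simulate it with one extra state $o_i$ for each $1<i<m$:

- From $f_{i-1}$, go to $o_i$ with probability $\alpha_i+\beta_i$, and otherwise to $b_{i-1}$.
- From $b_i$, go to $o_i$ with probability $\alpha_i+\beta_i$, and otherwise to $f_i$.
- From $o_i$, go to $f_i$ or $b_{i-1}$ with probabilities in the ratio $\alpha_i:\beta_i$.
- From $f_{m-1}$ go to $b_{m-1}$, and from $b_1$ go to $f_1$.

This reproduces the sequence of links with at most two steps per link. An agent at the head of $f_1$ reaches copy $m$ within $\tau$ steps with probability at least $\mathbb V_P(\tau)$. So the new chain goes from $f_1$ to $b_{m-1}$ within $3\tau$ steps with at least this probability. By symmetry, the same holds from $b_{m-1}$ to $f_1$.

In the undirected graph underlying the new chain, every $o_i$ separates $f_1$ from $b_{m-1}$. Every necklace between them therefore has at least $m-1$ loops. By (5),
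$$\mathbb V_P(\tau)\le\exp\Big(1-\frac{c\,m^2}{\tau\log^3(24\tau)}\Big).$$
For $\tau\le n^2$, the choice of $m$ gives the claimed bound. For larger $\tau$, the claimed bound exceeds $1$. ∎

The capture probability of a given chain can be evaluated in polynomial time when $\tau$ is polynomial in $n$. Hence, unless $\mathrm{NP}=\mathrm{RP}$, Theorem 14(ii) does not extend to digraphs.

## VII. Conclusion

On a connected undirected graph, the attack duration at which Markov chain surveillance reaches inverse-polynomial capture probability is the squared necklace diameter, up to polylogarithmic factors. A length-constrained version of that diameter controls the exponent for shorter attacks, with polylogarithmic slack in time and in the exponent. Strategies attaining these bounds can be computed efficiently, while the corresponding problem on digraphs is NP-hard.

The logarithmic gaps remain open. Above the critical duration, our results place the value of a particular graph only between order $\min\{1,\tau/(nd\log^8n)\}$ and the bound $\tau/n$ of [1]. Node-dependent durations and nonuniform travel times are not treated.

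## Appendix A. Proof of Lemma 9

Add one unit of flow along $\gamma$ to obtain $q'$, and let $p'_{ab}=q'_{ab}/q'(a)$, where $q'(a)$ is the outflow at $a$. For $b\ne y$,
$$q'(b)\ge\mathbb 1_{\{b=x\}}+\sum_{a\ne y}q'(a)p'_{ab}.$$
The expected numbers of visits of the chain $P'$, started at $x$ and stopped at $y$, form the least nonnegative solution of these inequalities. So they are at most $q'$. In particular, the mean hitting time of $y$ is at most $M+|\gamma|$. The event $A=\{T_{xy}\le2(M+|\gamma|)\}$ therefore has $P'$-probability at least $1/2$.

The rows of $P'$ and $P$ differ only at the tails of the arcs $(a,b)$ of $\gamma$. Bounding relative entropy by the $\chi^2$ divergence gives
$$q'(a)\,\mathrm{KL}(p'_{a\cdot}\,\|\,p_{a\cdot})\le\frac1{q'(a)}\Big(\frac{q(a)}{q_{ab}}-1\Big).$$
The right side is at most $1/q_{ab}$, and it vanishes if $a$ has only one outgoing arc. By the chain rule, the relative entropy of the stopped trajectories is at most $\lambda$. Data processing gives $\lambda\ge\frac12\log(1/\mathbb P(A))-\log2$, which is the claim. ∎

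## Appendix B. Proof of Lemma 11

Put $t=\lfloor\tau/2\rfloor$, so that $t\ge2\tau/5\ge4\Theta$. Attacks on $r$ are covered by $\mathbb ET_{ir}\le1+\Theta$ and Markov's inequality.

Fix $j\ne r$ and run the chain in stationarity. A *passage* is a stretch of the trajectory that starts at $r$, ends at $j$ and visits neither in between. By (2), a passage ends at any given time with probability $\pi_j\mathbb P_j^*(\sigma_r<T_{jj})\ge1/H$.

Read backward, a passage is distributed as the part of a reversed trajectory from $j$ to $r$ that follows the last visit to $j$. Its mean duration is therefore at most $\Theta$. So it lasts at most $2\Theta$ with probability at least $1/2$. The number $N$ of passages contained in $[0,t]$ thus satisfies
$$\mathbb EN\ge\frac{t-2\Theta}{2H}\ge\frac t{4H}.$$

Let $p=\mathbb P(T_{rj}\le t)$. The strong Markov property gives $\mathbb P(N\ge a)\le p^a$, so $\mathbb EN\le p/(1-p)$. Hence $p\ge t/(t+4H)$. From any node $i$, the root is reached within $t$ steps with probability at least $3/4$. Therefore
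$$\mathbb P(T_{ij}\le\tau)\ge\frac34\cdot\frac t{t+4H}\ge\frac12\min\Big\{1,\frac t{8H}\Big\}\ge\frac12\min\Big\{1,\frac\tau{20H}\Big\}.\qquad∎$$
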